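# On the Momentum Needed for Adaptive Last Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Orabona showed that increasing momentum removes a factor $\ln T$ from the last iterate of SGD with Momentum (SGDM). With AdaGrad stepsizes, their method also attains the data-dependent bound $\sqrt{1+\sum_{t\le T}\|g_t\|^2}/T$ without knowing $T$. We prove that bounded momentum misses this bound by a *polynomial* factor, however the stepsizes are adapted to the data. Suppose that the momentum factors are at most $1-1/H$. With exact subgradients, the smallest loss that a deterministic method can achieve grows as $(T/H)^{1/4}$, and a normalized momentum method attains it up to a universal constant. With stochastic subgradients and arbitrary stopping times, the loss for fixed $H$ is $T^{1/3}$ up to logarithms, again with matching bounds. We also give a fixed class of problems on which increasing momentum converges at rate $O(1/T)$, while no deterministic method with bounded momentum guarantees $o(T^{-2/3})$, even without noise.

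## 1 Introduction

Momentum does not improve the minimax rate of stochastic convex Lipschitz optimization, but it can improve the last iterate. Li, Liu and Orabona (2022) proved that SGDM with constant momentum and stepsizes $c/\sqrt t$ can have error $\Omega(\ln T/\sqrt T)$. Their variant, based on Follow-the-Regularized-Leader (FTRL), uses increasing momentum and shrinking updates and has error $O(1/\sqrt T)$. They remark that a logarithmic gain is probably too small to matter in practice.

Their Corollary 2 gives a finer guarantee. Normalize the initial distance and the gradient bound to one. With AdaGrad stepsizes, FTRL-based SGDM satisfies, for every $T$,
$$
\mathbb E[f(x_T)]-f^\star=O\Big(\frac{\mathbb E\sqrt{V_T}}{T}\Big),\qquad V_T=1+\sum_{t=1}^T\|g_t\|^2. \tag{1}
$$
This can be as small as $1/T$. Their lower bound concerns polynomial stepsizes, so it leaves open whether constant momentum with a good adaptive stepsize could come within logarithms of (1).

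In this paper, we show that it cannot, and we determine the loss. We consider all updates of the form
$$
m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=s_tx_t-\eta_tm_t, \tag{2}
$$
where $\beta_t$, $\eta_t$ and the shrinking factor $s_t$ may depend on everything observed so far. If $\beta_t\le1-1/H$, the optimal loss relative to (1) has order $(T/H)^{1/4}$ with exact subgradients. For fixed $H$, noise raises the optimal exponent to $1/3$.

The lower bound comes from two conflicting requirements. A method cannot move far beyond its earlier iterates in one step, since the function may rise steeply there. Yet, when successive gradients are nearly orthogonal, an average of about $H$ of them points mostly in useless directions, and short steps make too little progress.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 proves the lower bounds. Section 5 presents the matching algorithms and the consequences for the interpolation regime, and Section 6 states what remains open.

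## 2 Related Work

**Last iterate of SGD.** Shamir and Zhang (2013) proved the rate $O(\ln T/\sqrt T)$, and Harvey et al. (2019) showed that it is tight for the standard stepsizes. Knowing the horizon removes the logarithm (Jain et al., 2019; Zamani and Glineur, 2025). It also allows any regret bound to be converted into a last iterate bound (Defazio et al., 2023). Without the horizon, every predetermined schedule loses a polylogarithmic factor (Kornowski and Shamir, 2026).

**Adaptive stepsizes.** Preobrazhenskaia et al. (2026) and Ou and Wang (2026) give lower bounds for the last iterate of AdaGrad. Those results concern specific stepsize rules, whereas ours allow the rule to be arbitrary.

**Polynomial separations.** Goujaud et al. (2022) separate increasing momentum from the subgradient method with predetermined stepsizes, on convex functions with a quadratic upper bound. Like them, we use a steep piece that is revealed only at the last step. Vernimmen and Glineur (2026) use a related alternative between slow progress and overshooting, for non-adaptive gradient norm minimization.

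The closest work is Peng et al. (2026). For smooth problems with heavy-tailed noise, they prove polynomial time-uniform losses for SGD with adaptive stepsizes. They extend this to heavy-ball momentum with limited memory and polynomially bounded stepsizes. Our Theorem 2 uses their mechanism of rare large gradients and averaging over a first crossing level. We combine it with an oracle of the type introduced by Reddi et al. (2018), so that no bound on the stepsizes is needed. That mechanism relies on noise. Our main results, Theorems 1 and 3, hold without noise and are tight in both $T$ and $H$.

| Method | Oracle | Loss relative to (1) | Reference |
|---|---|---|---|
| FTRL-based SGDM | stochastic | $O(1)$ | Li et al. (2022) |
| Constant $\beta$, stepsize $c/\sqrt t$ | exact | $\Omega(\ln T)$ | Li et al. (2022) |
| $\beta_t\le1-1/H$, best deterministic rule | exact | order $(T/H)^{1/4}$ | Theorems 1 and 3 |
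| $\beta_t\le1-1/H$, best rule | stochastic | $\tilde\Omega((T/H)^{1/3})$, $\tilde O(T^{1/3})$ | Theorems 2 and 4 |

## 3 Problem Set-up

**Notation.** The norm $\|\cdot\|$ is Euclidean. Maxima and positive parts of vectors are coordinate-wise. We write $\Delta_t=f(x_t)-f^\star$ and $V_0=1$. The letter $C$ denotes a universal constant.

**Setting.** An *instance* consists of a convex $f:\mathbb R^d\to\mathbb R$, a minimizer with $\|x^\star\|\le1$, and an oracle such that
$$
\|g(x,\xi)\|\le1,\qquad \nabla f(x):=\mathbb E\,g(x,\xi)\in\partial f(x).
$$
We start at $x_1=0$ and receive $g_t=g(x_t,\xi_t)$, with i.i.d. $\xi_t$. Other scales follow by rescaling. Define
$$
B(x)=\langle\nabla f(x),x-x^\star\rangle-(f(x)-f^\star)\ge0 .
$$
Some statements use the following assumptions.

- **(A1)** Exact oracle: $g(x,\xi)$ does not depend on $\xi$.
- **(A2)** For all $x$, $\mathbb E\|g(x,\xi)\|^2\le\sigma^2+2LB(x)$.

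By co-coercivity, (A2) holds if $f$ is $L$-smooth and the variance is at most $\sigma^2$. It holds with $\sigma=0$ under interpolation, that is, when the sampled losses are convex, $L$-smooth and all minimized at $x^\star$. It also covers non-smooth functions. We call an instance *easy* if it satisfies (A2) with $\sigma=0$ and $L=4$.

**Methods.** Let $H\ge1$ be an integer. A method has *memory $H$* if it follows (2) with $m_0=0$ and
$$
0\le\beta_t\le1-1/H,\qquad \eta_t\ge0,\qquad 0<s_t\le1 .
$$
These three scalars may be arbitrary measurable functions of $(f(x_i),g_i)_{i\le t}$ and, for a randomized method, of an independent seed. This includes AdaGrad-Norm, normalized and clipped SGD, normalized momentum, weight decay, and projection onto a ball around $x_1$.

**Loss relative to (1).** The *price* $P_T$ of a method is the smallest $K\in[0,\infty]$ such that
$$
\mathbb E[\tau\Delta_\tau]\le K\,\mathbb E\sqrt{V_\tau}
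$$
for all instances and all stopping times $1\le\tau\le T$. We write $P_T^{\rm ex}$ when only instances satisfying (A1) are allowed. For a deterministic method, stopping times then play no role, and
$$
P_T^{\rm ex}=\sup_{\text{exact instances}}\ \max_{t\le T}\frac{t\Delta_t}{\sqrt{V_t}} .
$$
Both prices are non-decreasing in $T$. The function $|x-1|$ shows that $P_1^{\rm ex}\ge1/\sqrt2$.

## 4 Lower Bounds for SGDM

### 4.1 Exact Subgradients

Write $x=(a,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^T$ and let $x^\star=(\frac12,\frac34,0)$. For $0<\theta\le\epsilon\le\frac15$, a unit vector $v$ and $b\ge0$, define
$$
h(x)=\Big(\max_{i\le T}\big[\theta(\tfrac14-a)-\epsilon y_i\big]\Big)_+,\qquad w(x)=\tfrac12\big(\langle v,y\rangle-z-b\big)_+ .
$$
The function $h$ is a variant of the classical example of Nemirovsky and Yudin (1983). We call $w$ a *wall*.

The oracle of each function returns zero where the function vanishes. Elsewhere it returns the gradient of the maximizing affine piece, breaking ties by the smallest index. The oracle of $h+w$ is the sum of the two.

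**Claim 1.** *Both $h$ and $h+w$ are instances with minimizer $x^\star$ and minimum zero. They are easy if $\epsilon^2\le\theta/2$.*

*Proof.* Both functions are non-negative and vanish at $x^\star$. The gradients have norm at most $\sqrt2/5+\sqrt2/2<1$. An active affine piece $\ell$ contributes $-\ell(x^\star)$ to $B$. Hence
$$
B\ge\tfrac\theta4\mathbf 1_{h>0}+\tfrac38\mathbf 1_{w>0},\qquad \|g\|^2\le4\epsilon^2\mathbf 1_{h>0}+\mathbf 1_{w>0},
$$
with the wall terms omitted for $h$ alone. If $\epsilon^2\le\theta/2$, this gives $\|g\|^2\le8B$. ∎

**Theorem 1 (Lower bound without noise).** *Every deterministic method with memory $H$ satisfies, for all $T$,*
$$
P_T^{\rm ex}\sum_{t=1}^T\frac{P_t^{\rm ex}}t\ge\frac1{2300}\sqrt{\frac TH}. \tag{3}
$$
*Consequently,*
$$
\limsup_{T\to\infty}\frac{P_T^{\rm ex}}{(T/H)^{1/4}}\ge\frac1{100},\qquad\text{and}\qquad P_T^{\rm ex}\ge\frac{(T/H)^{1/4}}{48\sqrt{1+\ln T}}\ \text{ for every }T .
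$$

Inequality (3) involves only the first $T$ rounds, so it also covers increasing momentum. If $1-\beta_t\ge t^{-\alpha}$ with $0\le\alpha<1$, the price is $\Omega(T^{(1-\alpha)/4}/\sqrt{\ln T})$. Thus the exponent in the choice $\beta_t=1-1/t$ of Li et al. is necessary for (1).

The proof rests on the following alternative.

**Lemma 1.** *For a deterministic method with memory $H$, one of the following holds.*

1. *On $h$, we have $\Delta_T\ge\theta/8$.*
2. *There are $\delta_2,\dots,\delta_T\ge0$ with $\sum_t\delta_t\ge\epsilon/(23\theta\sqrt H)$ such that, whenever $\delta_t>0$, the run on $h+w$ has $\Delta_t\ge\delta_t$ for some wall $w$.*

*In each of these runs, $V_t\le2+2\epsilon^2T$ at the stated time.*

*Proof.* Run the method on $h$ and put $p_t=y_t/\epsilon$. Every non-zero gradient has the form $-(\theta,0,\epsilon e_i)$. Therefore $p_t\ge0$, $z_t=0$ and $a_t=\theta\|p_t\|_1$. Moreover, $p_t$ has at most $t-1$ non-zero coordinates, so $h(x_t)=\theta(\frac14-a_t)_+$ for $t\le T$.

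Let $n$ be the first time with $a_n\ge\frac18$, or $n=\infty$ if there is none. If $n>T$, the first alternative holds. Assume $n\le T$.

For $t<n$, the oracle selects the first zero coordinate $i_t$ of $p_t$. With $\mu_0=0$, the updates become
$$
\mu_t=\beta_t\mu_{t-1}+(1-\beta_t)e_{i_t},\qquad p_{t+1}=s_tp_t+\eta_t\mu_t .
$$
Since $s_t>0$, induction shows that $i_t$ is non-decreasing, that $p_t$ has support $\{1,\dots,i_t-1\}$, and that $i_t$ is the largest index in the support of $\mu_t$.

Define the running maximum $M_t=\max_{j\le t}p_j$ and its increment $r_t=M_{t+1}-M_t$. The main step is to prove
$$
\|r_t\|_1\le\sqrt{2H}\,\|r_t\|\qquad(t<n). \tag{4}
$$

First, for every $i$ in the support of $\mu_t$,
$$
\sum_{j\le i}\mu_{t,j}\le H\mu_{t,i}. \tag{5}
$$
For $i=i_t$, this follows from $\|\mu_t\|_1\le1$ and $\mu_{t,i_t}\ge1/H$. For $i<i_t$, both sides are $\beta_t$ times their previous values, so induction applies.

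Next, call a vector $u\ge0$ *$t$-monotone* if $u_i/\mu_{t,i}$ is non-increasing in $i$ on the support of $\mu_t$. We claim that $p_t$ and $M_t-p_t$ are $t$-monotone for $t<n$. Both vanish at $t=1$. If the claim holds at $t$, then
$$
d_t:=M_t-s_tp_t=(M_t-p_t)+(1-s_t)p_t
$$
is $t$-monotone. So are
$$
p_{t+1}=s_tp_t+\eta_t\mu_t\qquad\text{and}\qquad M_{t+1}-p_{t+1}=(d_t-\eta_t\mu_t)_+ .
$$
If $t+1<n$, these two vectors vanish at $i_{t+1}$. On the rest of its support, $\mu_{t+1}$ equals $\beta_{t+1}\mu_t$. Hence both vectors are $(t+1)$-monotone, which proves the claim.

Now $r_t=(\eta_t\mu_t-d_t)_+$ vanishes outside the support of $\mu_t$, and $r_{t,i}/\mu_{t,i}$ is non-decreasing on that support. By (5), whenever $r_{t,i}>0$,
$$
\sum_{j\le i}r_{t,j}\le\frac{r_{t,i}}{\mu_{t,i}}\sum_{j\le i}\mu_{t,j}\le Hr_{t,i}.
$$
It follows that $\|r_t\|_1^2\le2\sum_ir_{t,i}\sum_{j\le i}r_{t,j}\le2H\|r_t\|^2$, which is (4).

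Set $\delta_{t+1}=\epsilon\|r_t\|/2$ for $t<n$, and set the remaining $\delta_t$ to zero. Then
$$
\frac18\le\theta\|p_n\|_1\le\theta\sum_{t<n}\|r_t\|_1\le\frac{2\theta\sqrt{2H}}\epsilon\sum_t\delta_t ,
$$
which gives the required sum because $16\sqrt2<23$.

If $r_t\ne0$, choose the wall with $v=r_t/\|r_t\|$ and $b=\epsilon\langle v,M_t\rangle$. Since $v\ge0$, the wall and its oracle vanish at $x_1,\dots,x_t$. The method therefore produces the same $x_{t+1}$ on $h+w$. On the support of $v$ we have $p_{t+1}-M_t=r_t$, so $w(x_{t+1})=\delta_{t+1}$.

In all these runs, every gradient before the stated time has squared norm at most $2\epsilon^2$. This gives the bound on $V_t$. ∎

*Proof of Theorem 1.* Write $P_t$ for $P_t^{\rm ex}$ and assume $P_T<\infty$. Take $\epsilon=1/(5\sqrt T)$ and $\theta=13P_T/T$. If $\theta>\epsilon$, then $P_T>\sqrt T/65$, and (3) follows from $P_1\ge1/\sqrt2$.

Otherwise Lemma 1 applies, with $\sqrt{V_t}\le\frac32$. Its first alternative would give $\frac{13}8P_T\le\frac32P_T$, which is false. The second gives
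$$
\frac32\sum_{t\le T}\frac{P_t}t\ge\frac{\epsilon}{23\theta\sqrt H}=\frac{\sqrt{T/H}}{1495P_T},
$$
and (3) follows.

The bound for every $T$ follows from $P_t\le P_T$. Finally, suppose $P_t\le\kappa(t/H)^{1/4}$ for all large $t$. Then the left side of (3) is at most $(4\kappa^2+o(1))\sqrt{T/H}$, so $\kappa>1/100$. ∎

### 4.2 Stochastic Subgradients

With noise, the exponent is larger, two dimensions suffice, and the method may be randomized. Let $R_T=T/(H\ln^2T)$.

**Theorem 2 (Lower bound with noise).** *If $T\ge3$ and $R_T\ge1$, every method with memory $H$ has $P_T\ge R_T^{1/3}/288$.*

The theorem follows from the next lemma with $n=R_T^{2/3}$ and $\lambda=1/(4\sqrt n)$, because then $\mathbb E\sqrt{V_\tau}\le\frac32$.

**Lemma 2.** *Let $T\ge3$, $n\in[1,T]$ and $\lambda\in(0,\frac14]$. For a method with memory $H$, let $\Lambda$ be the supremum of $\mathbb E[\tau\Delta_\tau]$ over easy instances on $\mathbb R^2$ and stopping times $\tau\le T$ with $\mathbb EV_\tau\le2+n\lambda^2$. Then*
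$$
\Lambda\ge\min\Big\{\frac{n\lambda}{16},\frac{R_T}{192n}\Big\}.
$$

*Proof.* Let $x=(a,z)$, $x^\star=(\frac12,\frac34)$, $q=n/T$ and $\theta=q\lambda/2$. For $b\in[0,\frac14)$, define
$$
h(x)=\theta(\tfrac14-a)_+,\qquad w_b(x)=\tfrac12(a-z-b)_+ .
$$
Where $h>0$, its oracle returns $(\theta-\lambda\xi,0)$ with $\xi\sim\mathrm{Bernoulli}(q)$. Elsewhere it returns zero. This oracle is unbiased. The wall has an exact oracle, as before.

The gradients have norm at most $\frac14+\frac{\sqrt2}2<1$, and $\mathbb E(\theta-\lambda\xi)^2\le q\lambda^2\le\theta/2$. As in Claim 1,
$$
\mathbb E\|g\|^2\le\theta\mathbf 1_{h>0}+\mathbf 1_{w_b>0}\le8B .
$$
So $h$ and $h+w_b$ are easy.

Run the method on $h$, so that $z_t=0$. Let $A_t=\min\{\frac14,\max_{i\le t}a_i\}$ and $r_t=A_t-A_{t-1}$ for $t\ge2$. Put $k=\lceil H\ln(2T)\rceil\le3H\ln T$.

Suppose $r_{t+1}>0$. Then $a_1,\dots,a_t<\frac14$ and $a_{t+1}>A_t\ge s_ta_t$, so the first coordinate of $m_t$ is negative. This requires $\xi_i=1$ in one of the last $\min\{k,t\}$ rounds. For $t\le k$, this is immediate. For $t>k$, a run of $k$ zeros would make that coordinate at least
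$$
\theta-\lambda(1-1/H)^k\ge\theta-\frac\lambda{2T}\ge0 .
$$
Thus $\mathbb P(r_t>0)\le kq$.

Let $\tau_b=\min\{T,\inf\{t:a_t>b\}\}$. With the same randomness, the runs on $h$ and $h+w_b$ have the same iterates through time $\tau_b$. The latter run has $\mathbb EV_{\tau_b}\le2+n\lambda^2$. If $b\in[A_{t-1},A_t)$, it has $\tau_b=t$ and $\Delta_t\ge(A_t-b)/2$. Integrating over $b\in[0,\frac14)$ gives $\mathbb E\sum_{t=2}^Ttr_t^2\le\Lambda$. By Cauchy–Schwarz,
$$
(\mathbb EA_T)^2\le\Big(\mathbb E\sum_{t=2}^Ttr_t^2\Big)\sum_{t=2}^T\frac{\mathbb P(r_t>0)}t\le\Lambda kq\ln T\le\frac{3n\Lambda}{R_T}.
$$
If $\mathbb EA_T\ge\frac18$, then $\Lambda\ge R_T/(192n)$. Otherwise, the run on $h$ with $\tau=T$ gives $\Lambda\ge T\theta(\frac14-\mathbb EA_T)\ge n\lambda/16$. ∎

## 5 SGDM with Optimal Price

### 5.1 Convergence Rates

We first record the benchmark. In our normalization, the adaptive FTRL-based SGDM of Li et al. is (2) with
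$$
\beta_t=1-\frac1t,\qquad s_t=\frac t{t+1},\qquad \eta_t=\frac{t}{(t+1)\sqrt{V_t}}. \tag{6}
$$

**Proposition 1.** *Method (6) has $P_T\le2$. Under (A1), it has $\|x_t\|\le3$. Under (A2), it satisfies $\mathbb E[\tau\Delta_\tau]\le2+8L+2\sigma\sqrt T$ for every stopping time $\tau\le T$.*

This is a routine refinement of their analysis. The last statement removes the $\ln T$ from their Corollary 4 and, for convex losses, from their Theorem 3.

To match Theorem 1, we restart the momentum every $H$ rounds and normalize it by a running maximum.

> **Algorithm 1: Restarted normalized momentum.**
>
> Compute $x_1,\dots,x_H$ using (6).
>
> For $J=1,2,4,\dots$, let phase $J$ consist of rounds $JH,\dots,2JH-1$. Split it into $J$ blocks of length $H$, and set $\delta_J=1/(HJ^{3/4})$.
>
> Start each block with $S_0=0$ and $q_0=N_0=0$. If round $t$ is the $k$-th round of its block, set
> $$S_k=S_{k-1}+g_t,\qquad q_k=\sqrt{q_{k-1}^2+\|g_t\|^2},\qquad N_k=\max\{N_{k-1},\|S_k\|,q_k\},$$
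> $$x_{t+1}=x_t-\delta_JS_k/N_k .$$
> If a zero subgradient is ever returned, stay at that point.

Within a block, this is (2) with $\beta_t=1-1/k$, $s_t=1$ and $\eta_t=k\delta_J/N_k$. So the algorithm has memory $H$. For $H=1$, it is normalized subgradient descent with step lengths of order $t^{-3/4}$.

**Theorem 3.** *Under (A1), Algorithm 1 satisfies, for all $t$,*
$$
f(x_t)-f^\star\le C\max\Big\{1,\frac tH\Big\}^{1/4}\frac{\sqrt{V_t}}t .
$$

With noise, limiting the length of the steps creates bias. We control it by pausing after each large gradient. Below, $\Pi$ is the projection onto the unit ball.

> **Algorithm 2: SGD with pauses.**
>
> For $n=1,2,4,\dots$, set $Z_{n-1}=0$ and
> $$K=2n^{1/3},\quad W=16V_{n-1},\quad \lambda=\frac{\sqrt W}K,\quad \eta=\frac1{K\sqrt W},\quad \nu=\frac{2K\sqrt W}n .$$
> For $t=n,\dots,2n-1$:
>
> 1. Call round $t$ *active* if $Z_{t-1}=0$ and $V_{t-1}\le W$.
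> 2. Let $\tilde g_t=g_t\mathbf 1_{\|g_t\|\le\lambda}$, $X_t=\|g_t\|\mathbf 1_{\|g_t\|>\lambda}$ and $Z_t=(Z_{t-1}+X_t-\nu)_+$.
> 3. Set $x_{t+1}=\Pi(x_t-\eta\tilde g_t)$ if the round is active, and $x_{t+1}=x_t$ otherwise.

The projection is a shrinking step. Hence this method has memory $H$ for every $H\ge1$.

**Theorem 4.** *Algorithm 2 has $P_T\le CT^{1/3}\ln^2(2T)$.*

Neither algorithm uses the horizon. Theorem 4 is proved in Appendix A.

### 5.2 Separation in the Interpolation Regime

The bound (1) depends on the trajectory of the method. The separation persists if we compare methods on a fixed class of problems instead. Let $E_T$ be the supremum of $\mathbb E[\tau\Delta_\tau]$ over easy instances and stopping times $\tau\le T$. Let $E_T^{\rm ex}$ be its restriction to (A1).

**Corollary 1.** *Method (6) has $E_T\le34$ for all $T$. Every deterministic method with memory $H$ has*
$$
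\limsup_{T\to\infty}\frac{E_T^{\rm ex}}{(T/H)^{1/3}}\ge\frac1{50}.
$$
*If $T\ge3$ and $R_T\ge1$, every method with memory $H$ has $E_T\ge\sqrt{R_T}/192$.*

So, on easy instances with exact subgradients, increasing momentum has rate $O(1/T)$, and no deterministic method with bounded momentum guarantees $o(T^{-2/3})$.

*Proof.* The first statement follows from Proposition 1. The third is Lemma 2 with $n=\sqrt{R_T}$ and $\lambda=\frac14$.

For the second, suppose $E_t^{\rm ex}\le\kappa(t/H)^{1/3}$ for all large $t$, with $\kappa>0$. For large $T$, apply Lemma 1 with $\theta=9\kappa(T/H)^{1/3}/T$ and $\epsilon=\sqrt{\theta/2}$. By Claim 1 the instances are easy, so the first alternative is impossible. The second gives
$$
(3\kappa+o(1))(T/H)^{1/3}\ge\sum_{t\le T}\frac{E_t^{\rm ex}}t\ge\frac{(T/H)^{1/3}}{23\sqrt{18\kappa}} .
$$
Hence $\kappa>1/50$. ∎

### 5.3 Proofs

*Proof of Proposition 1.* We follow the anytime online-to-batch argument of Cutkosky (2019), keeping the Bregman term as in Joulani et al. (2020).

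Let $S_t=\sum_{i\le t}g_i$, $u_1=0$ and $u_{t+1}=-S_t/\sqrt{V_t}$. Then $tx_t=\sum_{i\le t}u_i$, so $u_t-x_t=(t-1)(x_t-x_{t-1})$. Convexity gives
$$
\langle\nabla f(x_t),u_t-x^\star\rangle\ge t\Delta_t-(t-1)\Delta_{t-1}+B(x_t). \tag{7}
$$
Expanding $\|S_t\|^2$ and using $V_{t-1}\le V_t\le2V_{t-1}$,
$$
\langle g_t,u_t\rangle\le\frac{\|S_{t-1}\|^2}{2\sqrt{V_{t-1}}}-\frac{\|S_t\|^2}{2\sqrt{V_t}}+\frac32\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).
$$
Therefore
$$
\sum_{i\le t}\langle g_i,u_i-x^\star\rangle\le\sqrt{V_t}\Big(\frac32+\|u_{t+1}\|-\frac12\|u_{t+1}\|^2\Big)\le2\sqrt{V_t}. \tag{8}
$$
By (7), (8) and optional stopping,
$$
\mathbb E\Big[\tau\Delta_\tau+\sum_{t\le\tau}B(x_t)\Big]\le2\,\mathbb E\sqrt{V_\tau}.
$$
This proves $P_T\le2$.

Under (A1), the left side of (8) is non-negative by (7). This forces $\|u_{t+1}\|\le3$, and hence $\|x_t\|\le3$.

Under (A2), $\mathbb EV_\tau\le1+\sigma^2T+4L\sqrt{\mathbb EV_\tau}$. So $\sqrt{\mathbb EV_\tau}\le1+4L+\sigma\sqrt T$, which gives the last statement. ∎

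Theorems 3 and 4 both use a weighted form of the suffix averaging argument of Shamir and Zhang (2013).

**Lemma 3.** *Let $F_1,\dots,F_e\in\mathbb R$, $\gamma_1,\dots,\gamma_e>0$ and $c\ge0$. Put $\Gamma_j=\sum_{i=j}^e\gamma_i$ and $\bar F_j=\sum_{i=j}^e\gamma_iF_i/\Gamma_j$. If $\sum_{i=j}^e\gamma_i(F_i-F_j)\le c(e-j+1)$ for all $j$, then*
$$
F_e\le\min\{F_1,\bar F_1\}+2c\sum_{j=1}^e\frac1{\Gamma_j}.
$$

*Proof.* For $j<e$,
$$
\bar F_{j+1}-\bar F_j=\frac{\gamma_j}{\Gamma_{j+1}}(\bar F_j-F_j)\le c(e-j+1)\Big(\frac1{\Gamma_{j+1}}-\frac1{\Gamma_j}\Big).
$$
Summing gives $F_e\le\bar F_1-ce/\Gamma_1+2c\sum_j1/\Gamma_j$. The hypothesis at $j=1$ gives $\bar F_1-ce/\Gamma_1\le F_1$. ∎

The next lemma shows that a block of Algorithm 1 behaves like one subgradient step of length about $H\delta_J$. It views the directions as the output of a restarted online learner, as in Cutkosky et al. (2023). Normalization by a running maximum appears in the pathwise martingale inequalities of Beiglböck and Siorpaes (2015).

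We may assume that all gradients involved are non-zero, since otherwise the algorithm has already stopped at a minimizer.

**Lemma 4.** *Consider a block with parameter $\delta$, and let $\rho=H\delta$. Re-index its iterates as $y=x_1,\dots,x_{H+1}=y^+$. Define $S_{H+1},q_{H+1},N_{H+1}$ by the same recursion, using the gradient at $y^+$. Under (A1), there is $\gamma>0$ such that, for all $u$ and all $k\le H+1$,*
$$
\|y^+-u\|^2\le\|y-u\|^2-2\gamma\big(f(y)-f(u)\big)+6\rho^2, \tag{9}
$$
$$
\rho^2/\gamma\le4\big(f(y)-f(y^+)\big)+18\delta q_{H+1}, \tag{10}
$$
$$
f(x_k)\le f(y)+4\delta q_k. \tag{11}
$$

*Proof.* Let $v_k=S_k/N_k$ and $\Phi_k=\frac12(\|S_k\|^2/N_k+N_k)$, with $v_0=0$ and $\Phi_0=0$. Then $\|v_k\|\le1$ and $N_k/2\le\Phi_k\le N_k$.

The map $(S,N)\mapsto\frac12(\|S\|^2/N+N)$ is jointly convex for $N>0$. Its gradient at $(S_k,N_k)$ is $(v_k,\frac12(1-\|v_k\|^2))$. Hence
$$
\langle v_{k-1},g_k\rangle\le\Phi_k-\Phi_{k-1}\le\langle v_k,g_k\rangle+\tfrac12(1-\|v_k\|^2)(N_k-N_{k-1}),
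$$
where the case $k=1$ is immediate. The last term is non-zero only if $N_k=q_k$, so it is at most $\frac12(q_k-q_{k-1})$.

We also have $0\le N_k-N_{k-1}\le\|g_k\|$ and
$$
v_k-v_{k-1}=\frac{g_k-(N_k-N_{k-1})v_{k-1}}{N_k}.
$$
Thus $\langle v_k-v_{k-1},g_k\rangle\le2\|g_k\|^2/q_k\le4(q_k-q_{k-1})$. Summing these inequalities yields
$$
\sum_{i\le k}\langle v_{i-1},g_i\rangle\ge\frac{N_k}2-\frac92q_k,\qquad \sum_{i\le k}\langle v_i,g_i\rangle\le5N_k .
$$
Convexity gives $f(x_i)-f(x_{i-1})\le-\delta\langle v_{i-1},g_i\rangle$ and $f(x_i)-f(x_{i+1})\le\delta\langle v_i,g_i\rangle$. Therefore
$$
f(y)-5\delta N_{k-1}\le f(x_k)\le f(y)-\frac\delta2N_k+\frac92\delta q_k. \tag{12}
$$
Since $N_k\ge q_k$, this proves (11).

By summation by parts and the lower bound in (12),
$$
\langle S_k,x_k-u\rangle=\sum_{i\le k}\langle g_i,x_i-u\rangle-\delta\sum_{i<k}\frac{\|S_i\|^2}{N_i}\ge k\big(f(y)-f(u)\big)-6\delta(k-1)N_k .
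$$
Consequently, for $k\le H$,
$$
\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\frac{2\delta k}{N_k}\big(f(y)-f(u)\big)+(12k-11)\delta^2 .
$$
Summing gives (9) with $\gamma=\delta\sum_{k\le H}k/N_k$. Finally, $\rho^2/\gamma\le2\delta N_{H+1}$, and the upper bound in (12) at $k=H+1$ gives (10). ∎

*Proof of Theorem 3.* Proposition 1 covers $t\le H$ and gives $\|x_H-x^\star\|\le4$.

Fix a phase $J$, with $\delta=\delta_J$ and $\rho=J^{-3/4}$. Let $y_1,\dots,y_{J+1}$ be the block boundaries, let $F_j=f(y_j)$, and let $\gamma_j$ be given by Lemma 4.

Suppose $j<e$ and $y_e$ is reached by time $t$. Put $m=e-j$. Each gradient enters at most two of the quantities $q_{H+1}$, so their sum over blocks $j,\dots,e-1$ is at most $\sqrt{2mV_t}$. The arithmetic–harmonic mean inequality and (10) give
$$
\frac{\rho^2}{\sum_{i=j}^{e-1}\gamma_i}\le\frac1{m^2}\sum_{i=j}^{e-1}\frac{\rho^2}{\gamma_i}\le\frac{4(F_j-F_e)+26\delta\sqrt{mV_t}}{m^2}. \tag{13}
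$$

*Step 1: the objective cannot rise much within a phase.* We claim that, if $y_s$ is reached by time $t\le2JH$, then
$$
f(x_t)\le F_s+420\,\delta\sqrt{V_t}. \tag{14}
$$
Let $e\ge s$ maximize $F_e$ among the boundaries reached by time $t$. By (11), $f(x_t)\le F_e+4\delta\sqrt{V_t}$. This settles the case $e=s$.

If $e>s$, sum (9) over blocks $j,\dots,e-1$ with $u=y_j$. This shows that Lemma 3 applies to $F_s,\dots,F_{e-1}$ with $c=3\rho^2$. Since $F_j\le F_e$, inequality (13) yields
$$
F_{e-1}\le F_s+156\,\delta\sqrt{V_t}\sum_{m\ge1}m^{-3/2}\le F_s+408\,\delta\sqrt{V_t}.
$$
By (11), $F_e\le F_{e-1}+4\delta\sqrt{V_t}$. This proves (14).

*Step 2: some boundary has small error.* Sum (9) with $u=x^\star$ over all blocks of this phase and the earlier ones. Phase $2^i$ contributes a total error term $6\cdot2^{-i/2}$. Dropping the non-negative gaps of the earlier phases,
$$
\sum_{j=1}^J\gamma_j(F_j-f^\star)\le\frac12\Big(16+6\sum_{i\ge0}2^{-i/2}\Big)\le19 .
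$$
Apply (13) with $j=1$ and $e=J+1$, and note that $\rho^2J^2=\sqrt J$. We obtain
$$
\min_{j\le J}(F_j-f^\star)\le\frac{76\,\Delta_{JH}}{\sqrt J}+494\,\delta\sqrt{V_{2JH}} .
$$

*Step 3: induction over phases.* Let $c_J=\Delta_{JH}/(\delta_J\sqrt{V_{JH}})$. Proposition 1 gives $c_1\le2$. Steps 1 and 2 give
$$
c_{2J}\le2^{3/4}\Big(\frac{76\,c_J}{\sqrt J}+914\Big).
$$
The coefficient of $c_J$ is below $\frac12$ once $J$ exceeds a universal constant. Hence $\sup_Jc_J\le C$.

For $JH\le t<2JH$, inequality (14) now gives $\Delta_t\le(c_J+420)\delta_J\sqrt{V_t}$. The theorem follows because $t\delta_J\le2(t/H)^{1/4}$. ∎

## 6 Conclusion

For data-dependent guarantees, the advantage of increasing momentum is polynomial, and no scalar stepsize rule compensates for it. With exact subgradients, memory $H$ costs a factor of order $(T/H)^{1/4}$. With noise and fixed $H$, it costs $T^{1/3}$ up to logarithms.

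Several questions remain open. Theorem 1 does not cover randomized methods or coordinate-wise stepsizes. Theorem 2 uses stopping times, and we do not know whether the exponent $1/3$ is necessary for expectations at fixed times. Finally, we have not matched the dependence on $H$ in Theorem 2, or the lower bounds in Corollary 1.

## Appendix A. Proof of Theorem 4

Let $\ell=\ln(4T^3)$, and let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Suppose $(Y_t)$ is adapted with $|Y_t|\le\frac12$. Since $e^{-y-y^2}\le1-y$ for $|y|\le\frac12$, the process $\exp\sum_{i\le t}(\mathbb E_iY_i-Y_i-Y_i^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$,
$$
\sum_{i\le t}(\mathbb E_iY_i-Y_i)\le\sum_{i\le t}Y_i^2+\ell\qquad\text{for all }t. \tag{15}
$$
We apply (15) at most $3n^2$ times in phase $n$. Over all phases $n\le T$, these applications hold simultaneously with probability at least $1-1/T$. We work on this event.

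Fix a phase $n$. Its parameters are known when it starts, and whether a round is active is known before that round. Every step has length at most $\delta:=\eta\lambda=K^{-2}$, and $\delta\sqrt W\le\nu$.

**Step 1: bias.** Let
$$
\mu(x)=\mathbb E\big[\|g(x,\xi)\|\mathbf 1_{\|g(x,\xi)\|>\lambda}\big].
$$
Then $\|\nabla f(x_t)-\mathbb E_t\tilde g_t\|\le\mu(x_t)$. Call round $t$ *bad* if $\mu(x_t)>3\nu$.

The first round of the phase is active. Let $t^*$ be the last active round. Split the rounds before $t^*$ into stretches, each running from an active round to just before the next one.

On each stretch, $Z$ starts at zero and first returns to zero at the end. Hence the sum of $X_t-\nu$ over the stretch is non-positive. The query point is also constant on the stretch. Indeed, a stretch of length greater than one begins with $X_t>0$, and so with $\tilde g_t=0$.

It follows that the set $\mathcal B$ of bad rounds before $t^*$ is a union of stretches, and
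$$
\sum_{t\in\mathcal B}X_t\le\nu|\mathcal B|\le\frac13\sum_{t\in\mathcal B}\mu(x_t).
$$
Applying (15) to $Y_t=\frac12X_t\mathbf 1_{t\text{ bad}}$ gives $\sum_{\mathcal B}\mu(x_t)\le\frac32\sum_{\mathcal B}X_t+2\ell$. Combining the two bounds and adding round $t^*$,
$$
\sum_{t\text{ active and bad}}\mu(x_t)\le4\ell+1\le5\ell. \tag{16}
$$

**Step 2: intervals of active rounds.** Let $y_1,\dots,y_M$ be the query points of the active rounds, and let $y_{M+1}=x_{2n}$. Fix $1\le s\le e\le n$ and put $m=e-s+1$. Take either $(u,D)=(y_s,m\delta)$ or $(u,D)=(x^\star,2)$. In both cases, $\|y_k-u\|\le\min\{D,2\}$ for $s\le k\le\min\{e,M\}$.

Set $Y_t=\langle\tilde g_t,x_t-u\rangle/(D\sqrt W)$ on the $s$-th through $e$-th active rounds, and $Y_t=0$ otherwise. Then $|Y_t|\le1/K\le\frac12$. Also $\sum Y_t^2\le1$, because $V_{t^*}-1\le W$.

If $e\le M$, the projected gradient inequality together with (15) and (16) gives
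$$
\begin{aligned}
\sum_{k=s}^e\big(f(y_k)-f(u)\big)&\le\frac{\|y_s-u\|^2}{2\eta}+\frac{m\eta\lambda^2}2+(6m\nu+5\ell D)+(1+\ell)D\sqrt W\\
&\le\frac{\|y_s-u\|^2}{2\eta}+7m\nu+7\ell D\sqrt W .
\end{aligned}\tag{17}
$$
In the first line, $6m\nu+5\ell D$ bounds the bias and the last term bounds the martingale.

For $u=y_s$, the right side of (17) is at most $14\ell\nu m$. Lemma 3 with unit weights therefore gives, for every $e\le M$,
$$
f(y_e)\le\min\Big\{f(y_1),\frac1e\sum_{k\le e}f(y_k)\Big\}+28\ell^2\nu. \tag{18}
$$
Since $f$ is $1$-Lipschitz, we also have $f(y_{M+1})\le f(y_M)+\nu$.

**Step 3: number of active rounds.** Suppose $V_{2n-1}\le W$. Then $\sum_tX_t\le W/\lambda=n\nu/2$. Since $Z_t\le Z_{t-1}+X_t-\nu\mathbf 1_{Z_t>0}$, at most $n/2$ rounds are inactive. So $M\ge n/2$, and (17) with $u=x^\star$ gives
$$
\frac1M\sum_{k\le M}\big(f(y_k)-f^\star\big)\le2\nu+7\nu+7\ell\nu\le16\ell\nu. \tag{19}
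$$

**Step 4: induction over phases.** The value of $\nu$ in phase $n$ is $\nu_n=16n^{-2/3}\sqrt{V_{n-1}}$. Put $A=45\ell^2$. By Step 2,
$$
\Delta_t\le\Delta_n+A\nu_n\qquad(n\le t\le2n).
$$
We show by induction that $\Delta_n\le2A\nu_n$. This holds for $n=1$, and there are two cases for the next phase.

- If $V_{2n-1}\le W$, then (18) and (19) give $\Delta_{2n}\le A\nu_n\le2A\nu_{2n}$.
- Otherwise $\nu_{2n}\ge2\nu_n$, so $\Delta_{2n}\le3A\nu_n\le2A\nu_{2n}$.

Thus, with probability at least $1-1/T$, we have $t\Delta_t\le C\ell^2t^{1/3}\sqrt{V_t}$ for all $t\le T$. On the complementary event, $\tau\Delta_\tau\le2T$, because the iterates stay in the unit ball. Hence, for every stopping time $\tau\le T$,
$$
\mathbb E[\tau\Delta_\tau]\le C\ell^2T^{1/3}\,\mathbb E\sqrt{V_\tau}+2 .
$$
Since $V_\tau\ge1$, the theorem follows. ∎
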